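# Who stays out? Disclosure and the burden of leadership in group contests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which players join a best-shot group contest when their valuations will be disclosed. We use the model of Boosey, Brookins and Ryvkin (2025), with bounded valuations and a positive outside option, and study symmetric equilibria in which, after disclosure, each group's highest-valuation entrant bids on its behalf. Because high types bear the cost of leading, entry need not follow a cutoff rule, and in sufficiently large groups it never does. Under within-group disclosure the entry equilibrium exists and is unique. Contrary to the existing ranking, it can generate less investment than no disclosure. We find the exact bounds on the ratio of investment without disclosure to investment with within-group disclosure, for every number and size of groups. Across all contests these bounds are 1/3 and 4/3. When the lowest valuation does not exceed the outside option, we also solve the large-group limit under within-group disclosure. No disclosure is then better above a distribution-free threshold for the outside option, within-group disclosure is better below it, and full disclosure is never best.

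**Keywords:** group contest, best shot, endogenous entry, information disclosure, adverse selection

## 1 Introduction

When a team is judged by its best contribution, the work tends to fall on the member who cares most. One researcher writes the grant proposal, or one firm in a trade association makes the case to the regulator, and all members share in a success. Transparency helps the team identify this member. It also tells her, before she joins, what joining will involve.

In this paper, we ask whether she will join. Our setting is that of Boosey, Brookins and Ryvkin (2025), henceforth BBR. Players privately learn their valuations and choose between an outside option and entering an all-pay contest as members of their groups. A group's performance is its highest bid, and the prize is a public good for its entrants. Entrants' valuations may remain private (**no disclosure**, ND), be shown to teammates (**within-group disclosure**, WD), or be shown to everyone (**full disclosure**, FD). After disclosure only the *leader*, the entrant with the highest valuation in a group, bids.

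BBR study cutoff entry, where all types above a marginal type participate. They find that WD always produces more investment than ND, and that FD produces more entry than either. Under disclosure, however, a higher valuation also makes a player more likely to be the one who pays. The highest type never gets a free ride, and she may prefer to stay out while lower types enter. We show that this happens in one of BBR's numerical examples, and whenever groups are large enough. We therefore solve the entry stage without imposing a cutoff. Throughout, valuations are bounded, the outside option is positive, equilibria are symmetric, and leaders are selected as in BBR unless stated otherwise. We obtain three main results.

First, the entry equilibrium under WD exists and is unique. It is a cutoff rule exactly when an explicit inequality holds. Otherwise, a positive mass of types randomizes and fewer players enter than under ND, even though the lowest entering type is weakly lower.

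Second, this selection can outweigh the gain from coordination. For each number and size of groups, we determine the infimum and the supremum of the ratio of investment under ND to investment under WD. With two groups of two they are 8/15 and 6/5. Across all contests, concealment can raise investment by almost one third, and never by more.

Third, we rank the policies in large groups, assuming that the lowest valuation does not exceed the outside option. Under WD, the distribution of leaders has an explicit limit that depends on the distribution of valuations only through its upper bound. For small outside options, an interval of intermediate types enters, while all but a vanishing fraction of higher types stay out. WD is the best of the three policies below a threshold outside option, and ND is the best above it. With two groups the threshold is about 45% of the highest valuation.

Section 2 discusses earlier work, and Section 3 sets up the model. We characterize entry in Section 4, compare investment in Section 5, and treat large groups in Section 6. Section 7 considers leaders chosen by lot, and Section 8 concludes. Proofs not given in the text are in Appendix A.

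## 2 Related literature

The bidding stage without disclosure is due to Barbieri and Malueg (2016). BBR add entry and disclosure, and we take from them the model, the ND equilibrium and the selection of leaders. Best-shot contests also have equilibria with other active members (Chowdhury, Lee and Sheremeta, 2013; Barbieri, Malueg and Topolyan, 2014). Barbieri et al. (2019) and Barbieri and Topolyan (2025) study coordination within groups of fixed membership. More recently, Chen et al. (2026) analyze the disclosure of outcomes in multi-battle team contests, and Chen and Wang (2026) analyze the voluntary re-formation of teams.

Our conclusions differ from BBR's because we impose the participation constraints of all types. Under WD, they check the constraint of the marginal type. Under FD, their Appendix A.5 argues that the entry payoff increases with the valuation $v$. That argument passes from integrals over types below $v$ (their $Y_3,Y_4$) to integrals over types above $v$ (their $Z_4,Z_5$), which reverses the sign of a derivative. Their results for individuals, for ND and for a fixed set of participants are unaffected. Their other comparisons remain valid whenever the cutoff profiles are equilibria.

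Cutoff entry is standard in auctions with privately known values (Samuelson, 1985). The force that upsets it here is Olson's (1965) exploitation of the great by the small. Related incentives appear in Morath (2013), where ignorance protects a player from having to volunteer, and in Goldlücke and Tröger (2020), who design rules for assigning an unpleasant task. Participation constraints that bind on intervals of types are familiar from screening (Jullien, 2000). To our knowledge, the effect of this force on entry into group contests has not been studied.

## 3 Model setup

There are $n\ge2$ groups of $m\ge2$ risk-neutral players. Valuations are private and i.i.d. on $V=[\underline v,1]$, where $0\le\underline v<1$. Their cdf $F$ is absolutely continuous, with density $f>0$ a.e. on $V$. Each player either takes an outside option $\omega\in(0,1)$ or enters. Entrants then choose and pay nonnegative bids. Among the groups with entrants, the one with the highest individual bid wins, with ties broken at random. Each of its entrants receives her valuation. We write

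$$r=m-1,\qquad k=m(n-1),\qquad \theta=\frac{r}{k+r},\qquad P(g)=\theta+(1-\theta)g^{k+r}.$$

Thus $r$ counts potential teammates and $k$ counts potential rivals. By the AM–GM inequality, $P(g)>g^k$ for $g\in[0,1)$.

**Information disclosure.** Under ND an entrant learns nothing before bidding. Under WD she learns the valuations of the entrants in her group, and under FD those of all entrants. In the last two cases the leaders play an all-pay auction among themselves and other entrants bid zero. No follower gains by outbidding her leader, since the leader values the prize more and is bidding optimally (BBR, Appendix A.3).

**Analysis.** An *entry rule* is a measurable function $e:V\to[0,1]$ giving each type's probability of entry. Rules that agree a.e. are identified. A *cutoff rule* has the form $e=\mathbf 1_{[c,1]}$. For $v\in[0,1]$, let

$$G(v)=1-\int_v^1 e\,dF \tag{1}$$

be the probability that a given player is not an entrant with valuation above $v$. Then $G\ge F$, and the probability of entry is $1-G(0)$. The cdf of a leader's valuation is $G^m$, with an empty group counted as zero.

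Let $\Pi(v)$ be the payoff from entry when everyone else uses $e$. The rule is an *equilibrium* if, almost everywhere, $e=1$ where $\Pi>\omega$ and $e=0$ where $\Pi<\omega$.

**The principal's objective.** The principal maximizes expected aggregate investment $B$, the expected sum of the groups' highest bids. Subscripts N, W and F indicate the policy.

## 4 Entry

### 4.1 No disclosure

Under ND, the probability of winning with a given bid does not depend on the bidder's type. The entry payoff therefore increases with the type, and BBR's cutoff analysis applies. By their Eqs. (7) and (8), the cutoff $v_{\rm N}$ is the smallest $v\in V$ with $vP(F(v))\ge\omega$. Writing $g_{\rm N}=F(v_{\rm N})$ and $G_{\rm N}=\max\{F,g_{\rm N}\}$, aggregate investment is

$$B_{\rm N}=\int_0^1\psi(G_{\rm N}(v))\,dv,\qquad \psi(g)=nk\int_g^1 s^{k+r-1}(1-s^m)\,ds. \tag{2}$$

### 4.2 Within-group and full disclosure

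Fix any entry rule, and define

$$b(v)=\int_0^v t\,dG(t)^k,\qquad u(v)=vG(v)^k-b(v)=\int_0^vG(t)^k\,dt. \tag{3}$$

Under WD, leaders bid according to $b$ and earn $u$. Indeed, bidding $b(\hat v)$ yields $u(\hat v)+(v-\hat v)u'(\hat v)$, which is at most $u(v)$ because $u$ is convex. Let $t_1\ge t_2$ be the two highest of the $n$ leaders' valuations. Changing the order of integration gives

$$B_{\rm W}=n\int b\,dG^m=\int_0^1\Phi(G(v)^k)\,dv=\mathbb E\,t_2,\qquad \Phi(y)=1-ny+(n-1)y^{\frac n{n-1}}. \tag{4}$$

The function $\Phi$ is decreasing and strictly convex on $[0,1]$, and $\Phi(g^k)=nk\int_g^1s^{k-1}(1-s^m)\,ds$.

Under FD, only the top two leaders are active. The weaker one wins with probability $t_2/(2t_1)$, and their payoffs are $t_1-t_2$ and zero (Baye, Kovenock and de Vries, 1996). A leader of type $v$ therefore again expects $u(v)$. Aggregate investment is

$$B_{\rm F}=\mathbb E\left[\frac{t_2}2+\frac{t_2^2}{2t_1}\right], \tag{5}$$

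where the integrand is zero if $t_2=0$.

An entrant of type $v$ leads with probability $G(v)^r$. Otherwise she pays nothing and wins when her leader does. Hence

$$\Pi_{\rm W}(v)=G^ru+v\int_v^1G^k\,dG^r=G^ru+\theta v(1-G^{k+r})=vP(G)-G^rb, \tag{6}$$

$$\Pi_{\rm F}(v)=G^ru+v\int_v^1w\,dG^r. \tag{7}$$

Here $w(t)$ is the probability that a leader of type $t$ wins under FD:

$$w(t)=G(t)^k-\int_0^t\frac{y}{2t}\,dG(y)^k+(n-1)G(t)^{k-m}\int_t^1\frac t{2y}\,dG(y)^m.$$

Differentiating (6), we obtain, a.e.,

$$\Pi_{\rm W}'=P(G)-rG^{r-1}ef\,b. \tag{8}$$

The first term is the usual gain from valuing the prize more. The second is the burden of leadership: a slightly higher type displaces some teammates as leader and takes over their bid. This term is absent in contests among individuals, where $r=0$.

**Proposition 1.** *An equilibrium exists under both WD and FD. In any equilibrium there is a $v_0\in[\underline v,1)$ such that $\Pi<\omega$ on $[\underline v,v_0)$ and $\Pi\ge\omega$ on $[v_0,1]$. In particular,*

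$$u(1)=\int_0^1G(v)^k\,dv\ge\omega. \tag{9}$$

*Under WD the equilibrium is unique. Almost every type above $v_0$ either strictly prefers to enter, or is indifferent and enters with probability*

$$e=\frac{P(G)}{rG^{r-1}f\,b}>0. \tag{10}$$

The intuition is that high types cannot all stay out. If an interval of types did, the burden in (8) would vanish there and the payoff would rise again. Instead, entry thins out until the two terms in (8) balance.

### 4.3 When is there a cutoff?

Let $G_{\rm W}$ describe the WD equilibrium, and let $v_{\rm W}$ be its threshold $v_0$. By (6), the cutoff rule at $v_{\rm N}$ is an equilibrium under WD if and only if

$$vP(F(v))-F(v)^r\int_{v_{\rm N}}^vt\,dF(t)^k\ge\omega\quad\text{for all }v\in[v_{\rm N},1]. \tag{11}$$

**Proposition 2.** *If (11) holds, entry is the same under WD and ND. If it fails, then under WD a positive mass of types randomizes, the probability of entry is strictly lower than under ND, and $v_{\rm W}\le v_{\rm N}$, strictly so if $v_{\rm N}>\underline v$. In both cases, $G_{\rm W}\ge G_{\rm N}$.*

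Since $b\le vG^k$, Eq. (8) shows that (11) holds if the elasticity $vf(v)/F(v)$ never exceeds $1/(m-1)$. But (11) can fail in quite ordinary cases.

**Example 1.** Let $n=2$, $m=3$, $\omega=0.4$ and $F(v)=v^2$, a case of BBR's Example 3. Then $v_{\rm N}<0.83$, and their FD cutoff is lower still. Any cutoff $c\le0.83$ gives the highest type $u(1)=(1+6c^7)/7<0.38$. This violates (9), so neither cutoff profile is an equilibrium.

The failure becomes general as groups grow.

**Proposition 3.** *Fix $n$, $F$ and $\omega$. For all sufficiently large $m$, no cutoff rule is an equilibrium under WD or FD.*

## 5 Aggregate investment

The comparison of policies involves two constants:

$$\underline\rho=\psi(0)=\frac{n(n-1)m^2}{(nm-1)(nm+m-1)},\qquad \overline\rho=\frac{\psi(0)}{\Phi(\theta)}=\frac{nm^2}{(nm+m-1)\left[1+(m-1)\theta^{1/(n-1)}\right]}.$$

**Lemma 1.** *For all $g\in[0,1)$, we have $1<\psi(g)/\Phi(P(g))\le\overline\rho<4/3$.*

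### 5.1 Nearly identical valuations

As a benchmark, fix $n$, $m$ and $\omega$, and take any sequence of distributions with $\underline v\to1$. Consider an equilibrium under WD or FD, and let $y_0=G(0)^k$ be the probability of facing no rival.

By (9), $\underline vy_0+1-\underline v\ge\omega$. Thus $y_0>0$ once $1-\underline v<\omega$, and some type $a\in V$ has $\Pi(a)\le\omega$. An entrant with no rivals wins for free, so $\Pi(a)\ge\underline vy_0$. Therefore

$$\frac{\omega-(1-\underline v)}{\underline v}\le y_0\le\frac\omega{\underline v},\qquad \underline v^2\,\Phi(y_0)\le B\le\Phi(y_0). \tag{12}$$

The bounds on $B$ follow from (4) and (5), because $\Phi(y_0)$ is the probability that $t_2>0$.

Under ND, we have $P(g_{\rm N})=\max\{\theta,\omega/v_{\rm N}\}$ and $\underline v\psi(g_{\rm N})\le B_{\rm N}\le\psi(g_{\rm N})$. Let $g_\omega$ solve $P(g_\omega)=\max\{\theta,\omega\}$. Then $g_{\rm N}\to g_\omega$ and $g_\omega^k<\omega$. Together with Lemma 1, this proves the following.

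**Proposition 4.** *Fix $n$, $m$ and $\omega$. As $\underline v\to1$, both $B_{\rm W}$ and $B_{\rm F}$ converge to $\Phi(\omega)$, while $B_{\rm N}\to\psi(g_\omega)$. For $\underline v$ close enough to 1, every equilibrium under WD or FD has less entry than ND. If $\omega\ge\theta$, it also has less aggregate investment.*

Leaders with similar valuations compete away their rents. They enter only if there is a good chance that no rival appears, and such uncontested wins produce no investment.

**Example 2.** Let $n=m=2$ and $\omega=0.32$, with $F$ uniform on $[0.96,1]$. Under ND everyone enters, and $B_{\rm N}\ge0.96\cdot\frac8{15}=0.512$. Under WD or FD, (12) gives $y_0\ge7/24$ and $B\le(17/24)^2<0.502$. The hypotheses of BBR's Propositions 2 and 4 hold here, but both rankings are reversed.

### 5.2 General distributions

The benchmark turns out to supply both extreme cases.

**Proposition 5.** *For every $n,m\ge2$, every $F$ and every $\omega\in(0,1)$,*

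$$\frac13<\underline\rho\le\frac{B_{\rm N}}{B_{\rm W}}\le\overline\rho<\frac43.$$

*For given $n$ and $m$, the infimum and supremum of the ratio over $(F,\omega)$ are $\underline\rho$ and $\overline\rho$. For $n=2$, these tend to $1/3$ and $4/3$ as $m\to\infty$.*

*Proof.* The ratio $\psi(g)/\Phi(g^k)$ is the average of $s^r$ over $[g,1]$ with weight $s^{k-1}(1-s^m)$. It therefore lies between $\psi(0)$ and 1. Since $G_{\rm W}\ge G_{\rm N}$,

$$B_{\rm N}\ge\underline\rho\int_0^1\Phi(G_{\rm N}^k)\,dv\ge\underline\rho B_{\rm W}.$$

Moreover, $\underline\rho>\frac{n-1}{n+1}\ge\frac13$.

We turn to the upper bound. If $\Pi_{\rm W}>\omega$ throughout $V$, then $G_{\rm W}=G_{\rm N}=F$ and $B_{\rm N}\le B_{\rm W}$. Otherwise, let $a$ be the largest type with $\Pi_{\rm W}(a)=\omega$. All higher types enter, so $G_{\rm W}=F$ on $[a,1]$. Because $G_{\rm W}\ge G_{\rm N}\ge F$, it follows that $a\ge v_{\rm N}$ and

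$$\int_a^1\psi(G_{\rm N})\,dv\le\int_a^1\Phi(G_{\rm W}^k)\,dv.$$

Next, (6) gives $\Pi_{\rm W}\ge G^ru+vG^k(1-G^r)\ge u$. Hence $u(a)/a\le\omega/v_{\rm N}\le P(g_{\rm N})$. By Lemma 1 and Jensen's inequality,

$$\int_0^a\psi(G_{\rm N})\,dv\le a\psi(g_{\rm N})\le\overline\rho\,a\,\Phi(P(g_{\rm N}))\le\overline\rho\,a\,\Phi\!\left(\frac{u(a)}a\right)\le\overline\rho\int_0^a\Phi(G_{\rm W}^k)\,dv.$$

Adding the last two displays gives $B_{\rm N}\le\overline\rho B_{\rm W}$.

Finally, for $\omega\le\theta$, Proposition 4 shows that the ratio approaches $\psi(0)/\Phi(\omega)$ as $\underline v\to1$. This equals $\overline\rho$ at $\omega=\theta$ and tends to $\underline\rho$ as $\omega\to0$. For $n=2$, we have $\underline\rho=\frac{2m^2}{(2m-1)(3m-1)}$ and $\overline\rho=\frac{4m-2}{3m-1}$, which gives the stated limits. ∎

## 6 Contests among large groups ($m\to\infty$)

We now fix $n$, $F$ and $\omega$ and let $m$ grow. In this section we assume $\underline v\le\omega$, which holds in particular if the support starts at zero.

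### 6.1 Who enters

Let $p(h)=[1+(n-1)h^n]/n$, the limit of $P(h^{1/m})$. Define

$$J(h)=1+\int_h^1\frac{(n-1)s^{n-2}}{p(s)^2}\,ds,\qquad K(h)=J(h)+\frac{nh^{n-1}}{(1-h^n)p(h)},\qquad\kappa_n=J(0).$$

The function $J$ decreases from $\kappa_n$ to 1. Since $K'(h)=n^2h^{2n-2}/[(1-h^n)^2p(h)]$, the function $K$ increases from $\kappa_n$ to infinity. We can therefore define $h_0$ and $h_1$ as follows.

- If $\omega>1/\kappa_n$, let $h_1$ solve $\omega J(h_1)=1$, and set $h_0=h_1$.
- If $\omega\le1/\kappa_n$, let $h_1$ solve $\omega K(h_1)=1$, and set $h_0=0$.

Finally, let

$$\nu(h)=h\left[1+\omega\int_h^1\frac{ds}{s^2p(s)}\right]=h[1-\omega J(h)]+\frac\omega{p(h)},\qquad c=\nu(h_1). \tag{13}$$

The second expression follows by integration by parts and also defines $\nu(0)$.

**Proposition 6.** *Suppose $\underline v\le\omega$. Then $c<1$ and $\nu$ is strictly increasing on $[h_1,1]$. As $m\to\infty$, the distribution of leaders under WD, $G_{\rm W}^m$, converges at every $v\ne c$ to*

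$$H(v)=\begin{cases}h_0,&v<c,\\ \nu^{-1}(v),&v\ge c.\end{cases}$$

*If $\omega>1/\kappa_n$, the expected number of entrants per group converges to $-\log h_0$.*

*If $\omega<1/\kappa_n$, then $c>n\omega$ and every type in $(n\omega,c)$ strictly prefers to enter for large $m$. For each $v>c$, the expected number of entrants per group with valuations above $v$ converges to $-\log H(v)<\infty$.*

The shape of $F$ plays no role. Potential leaders are plentiful at every valuation, and the number who enter is set by indifference.

**Example 3.** For $n=2$, we have $\kappa_2=2+\pi/2$. With $\omega=0.2$, this gives $h_1\approx0.69$ and $c\approx0.76$. Under ND, all types above 0.4 enter in the limit. Under WD, the types between 0.4 and 0.76 still enter, but the types bounded away above $c$ supply at most about 0.37 entrants per group.

### 6.2 The ranking of policies

Let $\hat h$ solve $p(\hat h)=\max\{\omega,1/n\}$, and let $\hat H(v)=\max\{v,\hat h\}$. We show in Appendix A.6 that $B_{\rm W}$ and $B_{\rm N}$ converge, respectively, to

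$$\beta_{\rm W}(\omega)=\int_0^1\Phi(H^{n-1})\,dv,\qquad\beta_{\rm N}(\omega)=\int_0^1\Phi(\hat H^{n-1})\,dv. \tag{14}$$

Thus free riding under ND costs as much as drawing coordinated leaders from $\hat H$. The ranking of ND and WD reduces to a comparison of two distributions.

**Proposition 7.** *For each $n\ge2$ there is a threshold $\omega_n\in(0,1/n)$, independent of $F$, with the following property. Fix $F$ and $\omega\in(0,1)$ with $\underline v\le\omega$. For all sufficiently large $m$:*

*(i) $B_{\rm W}>B_{\rm N}$ if $\omega<\omega_n$, and $B_{\rm N}>B_{\rm W}$ if $\omega>\omega_n$;*

*(ii) $B_{\rm W}>B_{\rm F}$ in every equilibrium under FD.*

For $n=2$ and $\omega>1/\kappa_2$, integrating the limiting bids in (A4) gives

$$\beta_{\rm W}=\frac43-\frac{2\omega}3\left[1+\frac1{p(h_1)}-\log p(h_1)\right].$$

Since $\beta_{\rm N}=1/3$ for $\omega\le1/2$, solving $\beta_{\rm W}=1/3$ numerically yields $\omega_2\approx0.451$.

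The reason for part (ii) is as follows. FD sometimes awards the prize to the weaker leader, and BBR show that this helps the marginal entrant. In large groups that benefit vanishes. The harm to high types remains, because they free ride only behind strong leaders.

## 7 Extension: leaders chosen by lot

High types stay out because they expect to lead. A principal who controls disclosure can change this expectation. Fix a standard $\tau$. In each group, she picks uniformly at random one entrant with valuation above $\tau$, or the highest entrant if there is none. She tells each entrant only whether that entrant was picked. Everyone remains free to bid any amount.

**Proposition 8.** *Suppose $\omega<1/n$, and fix $\tau$ with $\max\{\underline v,n\omega,1-1/n\}<\tau<1$. For large $m$, this policy has a symmetric equilibrium in which all types above $\tau$ enter and only picked entrants bid. Along these equilibria, $\liminf_{m\to\infty}B\ge\tau$. No equilibrium under any disclosure policy has $B>1$.*

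With $\tau$ near 1, the lottery thus comes arbitrarily close to the best possible outcome in large groups. For example, let $n=2$, $\underline v=0$ and $\omega=0.45$. In the limit, the best of ND, WD and FD yields about one third of what the lottery can.

## 8 Concluding remarks

Disclosure within groups improves coordination by placing the whole cost of competing on the member who values the prize most. When membership is voluntary, that member may decline to join. This can make concealment the better policy, although it never raises investment by as much as a third. In large groups, the choice between the two policies is governed by the outside option.

We have considered symmetric equilibria and bounded valuations. Outside Section 7, we have followed BBR in letting the highest entrant lead. We have not established uniqueness under FD, and our FD results instead hold for every equilibrium of this kind. The optimal disclosure policy for groups of a given size, or for $\omega\ge1/n$, remains open.

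## A Missing derivations and proofs

### A.1 Proof of Proposition 1

*Existence.* Entry rules form a convex subset of $L^2(dF)$ that is compact and metrizable in the weak topology. If $e_j\to e$ weakly, then $G_j\to G$ pointwise, and hence uniformly by equicontinuity. Integration by parts shows that $w_j\to w$ uniformly on $[v,1]$ for each $v>0$. By (6) and (7), $\Pi_j\to\Pi$ pointwise and boundedly, and so in $L^2(dF)$.

The correspondence $e\mapsto\arg\max_{e'}\int e'(\Pi-\omega)\,dF$ therefore has a closed graph and nonempty convex values. It has a fixed point by Glicksberg (1952), and a fixed point is an equilibrium.

*Structure.* If nobody enters, then $\Pi(v)=v$, which exceeds $\omega$ near 1. So in equilibrium the smallest type $v_0$ with $\Pi(v_0)\ge\omega$ exists and is below 1.

Suppose $\Pi(t)<\omega$ for some $t>v_0$. By continuity there is an $s<t$ with $\Pi(s)=\omega$ and $\Pi<\omega$ on $(s,t]$. Then $G$ is constant on $[s,t]$. By (6) and (7), $\Pi$ is nondecreasing there, a contradiction. Inequality (9) follows from $\Pi(1)=u(1)$.

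Since $\Pi_{\rm W}$ is absolutely continuous, its derivative vanishes a.e. on $\{\Pi_{\rm W}=\omega\}$. Hence (8) gives (10).

*Uniqueness under WD.* Take two equilibria $e$ and $\tilde e$, and let $U=u-\tilde u$. Then $U(0)=0$, and $U'=G^k-\tilde G^k$ is continuous with $U'(1)=0$. Suppose $U$ has a positive maximum, and let $a>0$ be its smallest maximizer. Then $G(a)=\tilde G(a)$, and this number is positive because $u(a)>0$. By (6),

$$\Pi_{\rm W}(a)-\tilde\Pi_{\rm W}(a)=G(a)^rU(a)>0.$$

Thus $\Pi_{\rm W}>\tilde\Pi_{\rm W}$ on some interval $[a-\varepsilon,a]$, which implies $ef\ge\tilde ef$ a.e. there. So $G-\tilde G$ is nondecreasing on this interval and vanishes at $a$. It follows that $U'\le0$ there and $U(a-\varepsilon)\ge U(a)$, contradicting the choice of $a$.

Hence $u\le\tilde u$. By symmetry $u=\tilde u$, and so $e=\tilde e$. ∎

### A.2 Proof of Proposition 2

If (11) holds, the claim follows from uniqueness. Suppose it fails. A cutoff rule at $x$ gives $\Pi_{\rm W}(x)=xP(F(x))$, so it can be an equilibrium only if $x=v_{\rm N}$. The equilibrium is therefore not a cutoff rule. Thus $e<1$ on a subset of $[v_{\rm W},1]$ of positive measure, and these types randomize by (10). In particular, $g_0=G_{\rm W}(0)>F(v_{\rm W})$.

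For $v\le v_{\rm W}$, we have $\Pi_{\rm W}(v)=vP(g_0)$. If $v_{\rm W}\ge v_{\rm N}$ and $v_{\rm W}>\underline v$, then

$$\omega=v_{\rm W}P(g_0)>v_{\rm N}P(g_{\rm N})\ge\omega,$$

which is impossible. Two cases remain. If $v_{\rm W}=v_{\rm N}=\underline v$, then $g_0>0=g_{\rm N}$. If $v_{\rm W}<v_{\rm N}$, then $P(g_0)\ge\omega/v_{\rm W}>\omega/v_{\rm N}=P(g_{\rm N})$. In both cases $g_0>g_{\rm N}$, and $G_{\rm W}\ge\max\{F,g_0\}\ge G_{\rm N}$. ∎

### A.3 Proof of Proposition 3

Suppose there are equilibrium cutoffs $x_m$ for infinitely many $m$. Pass to a subsequence with $F(x_m)^m\to h$. Then $G^m\to h$ on $[0,1)$, and (9) gives $h^{n-1}\ge\omega$. So $h>0$ and $x_m\to1$.

For large $m$, the marginal type is therefore indifferent. Her payoff equals $x_mP(F(x_m))$ under WD, and is at least this large under FD by BBR's Eq. (12). In the limit,

$$\frac{1+(n-1)h^n}{n}\le\omega\le h^{n-1}.$$

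By the AM–GM inequality, this forces $h=1$ and $\omega=1$, a contradiction. ∎

### A.4 Proof of Lemma 1

Both $\psi(g)$ and $\Phi(P(g))$ decrease to zero at $g=1$. With $x=g^m$ and $\lambda=n-1/m$, the ratio of their derivatives is

$$R=\frac{1-x}{1-Q(x)},\qquad Q(x)=\left[\theta+(1-\theta)x^\lambda\right]^{1/(n-1)}.$$

Since $P(g)>g^k$, we have $Q(x)>x$ and $R>1$ for $x<1$. The function $Q$ is a weighted $\ell^\lambda$ norm of $(1,x)$ raised to the power $\lambda/(n-1)>1$, so it is convex. As $Q(1)=1$, it follows that $R$ is nonincreasing. The ratio $\psi(g)/\Phi(P(g))$ is a weighted average of $R$ over $[g,1]$. It therefore exceeds 1 and is largest at $g=0$, where it equals $\overline\rho$.

To bound $\overline\rho$, put $d=n-1$, $z=1-1/m$ and $\sigma=\theta^{1/d}=(1+d/z)^{-1/d}$. Then $\overline\rho=n/\Lambda(z)$, where

$$\Lambda(z)=(z+d+1)(1-z+z\sigma),\qquad\Lambda'(z)=\sigma\left[2z+d+2+\frac1{z+d}\right]-(2z+d).$$

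The inequality $\log(1+x)\ge2x/(2+x)$ for $x\ge0$ gives $1/\sigma\ge\exp(y)>1+y+y^2/2$, with $y=2/(2z+d)$. Hence

$$\frac{2z+d}\sigma>2z+d+2+\frac2{2z+d}\ge2z+d+2+\frac1{z+d},$$

so $\Lambda'<0$. It follows that $\overline\rho<n/\Lambda(1)=n^{n/(n-1)}/(n+1)$.

This last expression equals $4/3$ at $n=2$. Its logarithmic derivative in $n$ is $(n-1)^{-2}\left[\frac{2(n-1)}{n+1}-\log n\right]$, which is nonpositive by the same inequality. ∎

### A.5 Proof of Proposition 6

*Step 1: limits of equilibria.* Take equilibria under WD or FD, with $H_m=G^m$, leaders' payoffs $u_m$ and thresholds $v_{0,m}$. Since $\Pi(v)\le v$ and $\underline v\le\omega$, we have $v_{0,m}\ge\omega$ and $\Pi(v_{0,m})=\omega$.

By Helly's theorem, every subsequence has a further subsequence along which $v_{0,m}\to v_0$ and $H_m\to H$ at the continuity points of a nondecreasing, right-continuous function $H$ on $[0,1)$. Until Step 3, the symbols $H,h_0,h_1,c$ refer to this limit. The function $H$ equals a constant $h_0$ on $[0,v_0)$, and $u_m(v)\to u(v)=\int_0^vH^{n-1}$ uniformly. Define

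$$T(v,h,u)=hu+\frac vn(1-h^n).$$

By (6), $\Pi_{\rm W}(v)=T(v,H_m(v),u_m(v))+o(1)$, uniformly in $v$.

Under FD, $n\int_v^1w\,dH_m$ is the probability that the winning leader's valuation exceeds $v$. It is at most $1-H_m(v)^n$, which is the elementary direction of Border's (1991) condition. Also, the total variation of $G^r-G^m$ is at most $2/m$. Thus (7) gives $\Pi_{\rm F}(v)\le T(v,H_m(v),u_m(v))+o(1)$.

By Proposition 1 and right-continuity, a limit under either policy satisfies

$$T(v,H(v),u(v))\ge\omega\ \text{ on }[v_0,1),\qquad u(1)\ge\omega. \tag{A1}$$

A limit under WD also satisfies

$$v_0\,p(h_0)=\omega,\qquad T(v,H(v),u(v))\le\omega\ \text{ whenever }v<1\text{ and }H(v)>0. \tag{A2}$$

The equality is the limit of $\Pi_{\rm W}(v_{0,m})=\omega$. Suppose the inequality fails at $v$. Then there are continuity points $s<t$ just above $v$ such that $\Pi_{\rm W}>\omega$ on $[s,t]$ for large $m$. These types lie in $V$, because $\Pi_{\rm W}(s)\le s$, and all of them enter. So $H_m(s)\le[1-F(t)+F(s)]^m\to0$, contradicting $H(v)>0$.

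*Step 2: the differential equation.* Consider a limit under WD. If $v_0=1$, then $h_0^{n-1}=u(1)\ge\omega=p(h_0)$, which is impossible as in A.3. So $v_0<1$. Since $u(1)>0$, the number $c=\inf\{v\in[v_0,1):H(v)>0\}$ is well defined and below 1. We have $H=h_0$ on $[0,c)$, and by (A1), (A2) and right-continuity,

$$T(v,H(v),u(v))=\omega\quad\text{on }[c,1). \tag{A3}$$

Since $T_h=u-vh^{n-1}$ and $u(v)\le vH(v-)^{n-1}$, the function $T(v,\cdot,u(v))$ is strictly decreasing on $[H(v-),1]$. Hence (A3) rules out jumps of $H$ in $(c,1)$. Likewise, $H(1-)<1$ would give $\omega>T(1,1,u(1))=u(1)$, contrary to (A1). So $H(1-)=1$ and $u(1)=\omega$.

Let $b=vH^{n-1}-u\ge0$, so that $T=vp(H)-Hb$. If $b(v)=0$ for some $v\in(c,1)$, then $H$ is constant on $[0,v]$. In that case $T$ is strictly increasing on $(c,v)$, contradicting (A3). Thus $T_h=-b<0$ on $(c,1)$.

By the implicit function theorem, $H$ is continuously differentiable on $(c,1)$, with $H'=p(H)/b>0$. Let $h_1=H(c)$. Since $b=(vp(H)-\omega)/H$, the inverse of $H$ satisfies

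$$\nu'(h)=\frac{\nu(h)}h-\frac\omega{hp(h)}\quad\text{on }(h_1,1),\qquad\nu(1)=1.$$

The solution is (13). Substituting it, we find that at $v=\nu(h)$,

$$b=p(h)[1-\omega J(h)],\qquad u=\frac{1-h^n}n[\omega K(h)-1]. \tag{A4}$$

*Step 3: the lower boundary.* If $h_0>0$, then $c=v_0$ and $T(c,h_0,u(c))=cp(h_0)=\omega$. By (A3) and strict monotonicity, $h_1=h_0$. So $b(c)=0$ and $\omega J(h_1)=1$, which requires $\omega>1/\kappa_n$.

If $h_0=0$, then $u(c)=0$. So $\omega K(h_1)=1$, which requires $\omega\le1/\kappa_n$.

Every subsequential limit is therefore the stated function $H$, and the whole sequence converges.

The expected number of entrants per group above $v$ is $m[1-H_m(v)^{1/m}]$. It converges to $-\log H(v)$ at continuity points with $H(v)>0$. Finally, if $\omega<1/\kappa_n$, then $h_1>0$, and (A3) gives $c=n\omega/(1-h_1^n)>n\omega$. For $v\in(n\omega,c)$, we have $\Pi_{\rm W}(v)\to T(v,0,0)=v/n>\omega$. ∎

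### A.6 Equation (14) and proof of Proposition 7

The limit of $B_{\rm W}$ follows from (4) and Proposition 6. For ND, any limit point $h$ of $g_{\rm N}^m$ satisfies $p(h)\ge\omega$. If $h>0$, then $v_{\rm N}\to1$ along the subsequence, and $p(h)=\omega$. Hence $G_{\rm N}^m\to\hat h$ on $[0,1)$. Substituting $h=s^m$ in (2) gives

$$B_{\rm N}\to n(n-1)\int_{\hat h}^1h^{n-1}(1-h)\,dh=\int_0^1\Phi(\hat H^{n-1})\,dv.$$

For $\omega\le1/n$, this equals $\frac{n-1}{n+1}$.

We use two comparison facts. The first is a standard majorization inequality (see Marshall, Olkin and Arnold, 2011).

**Fact 1.** *Let $y,z:[0,1]\to[0,1]$ be nondecreasing, with $\int_0^vy\ge\int_0^vz$ for all $v$. Then $\int_0^1\Phi(y)\le\int_0^1\Phi(z)$, strictly unless $y=z$ a.e.*

Indeed, $\Phi(z)-\Phi(y)\ge-\Phi'(y)(y-z)$, strictly where $y\ne z$. The weight $-\Phi'(y(\cdot))$ is nonnegative and nonincreasing, so it is a mixture of indicators of intervals $[0,v]$. The right-hand side therefore has a nonnegative integral.

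**Fact 2.** *Let $H$ be the limit in Proposition 6. Let $\tilde H:[0,1)\to[0,1]$ be nondecreasing, right-continuous and constant on $[0,\tilde v_0)$. Suppose it satisfies (A1) with $\tilde v_0$ and $\tilde u(v)=\int_0^v\tilde H^{n-1}$. Then $\tilde u\ge u$.*

To see this, suppose $U=u-\tilde u$ has a positive maximum at $a$. Since $U(0)=0$ and $U(1)\le0$, we have $0<a<1$. Since $U$ is convex on $[0,\tilde v_0]$, we also have $a\ge\tilde v_0$. The right derivative of $U$ at $a$ is nonpositive, so $H(a)\le\tilde H(a)$.

Moreover, $aH(a)^{n-1}\ge u(a)>\tilde u(a)$. Hence $H(a)>0$, and $T(a,\cdot,\tilde u(a))$ is decreasing on $[H(a),1]$. Applying (A2) to $H$ and (A1) to $\tilde H$ gives the contradiction

$$\omega\ge T(a,H(a),u(a))>T(a,H(a),\tilde u(a))\ge T(a,\tilde H(a),\tilde u(a))\ge\omega.$$

*Part (i).* First let $\omega\ge1/n$. Since $v_0<1$, (A2) implies $h_0>0$. We have

$$\int_0^1\hat H^{n-1}\,dv=p(\hat h)=\omega=\int_0^1H^{n-1}\,dv.$$

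By (13), $\nu(h)>h$ for $h<1$, so $H(v)<v\le\hat H(v)$ on $[c,1)$. On $[0,c)$, the difference $H-\hat H$ is nonincreasing. Thus $H^{n-1}-\hat H^{n-1}$ changes sign once, from positive to negative, and has integral zero. Fact 1 gives $\beta_{\rm W}(\omega)<\beta_{\rm N}(\omega)$.

Next, the WD limit for an outside option $\omega'>\omega$ satisfies (A1) for $\omega$. It differs from $H$, because its value of $u(1)$ is $\omega'$. By Facts 2 and 1, $\beta_{\rm W}$ is strictly decreasing. It is continuous, because $h_0$, $h_1$ and $\nu$ depend continuously on $\omega$. By Jensen's inequality, $\beta_{\rm W}(\omega)\ge\Phi(\omega)\to1$ as $\omega\to0$.

Hence $\beta_{\rm W}$ crosses $\frac{n-1}{n+1}$ exactly once, at some $\omega_n\in(0,1/n)$. This proves (i).

*Part (ii).* Take any sequence of FD equilibria with $m\to\infty$, and a subsequential limit $\tilde H$. The integrand in (5) is bounded and continuous. With $t_1$ and $t_2$ now the top two of $n$ draws from $\tilde H$, Facts 2 and 1 give

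$$\lim B_{\rm F}=\mathbb E\left[\frac{t_2}2+\frac{t_2^2}{2t_1}\right]\le\mathbb E\,t_2=\int_0^1\Phi(\tilde H^{n-1})\,dv\le\beta_{\rm W}.$$

If $\tilde H\ne H$, the second inequality is strict. If $\tilde H=H$, then $0<t_2<t_1$ with positive probability, and the first is strict. So every limit point of $B_{\rm F}$ lies strictly below $\lim B_{\rm W}$, which proves (ii). ∎

### A.7 Proof of Proposition 8

Consider any entry rule with $e=1$ above $\tau$, and let $\delta=F(\tau)^m$. The picked entrant's valuation has cdf $L=G^m$ on $[0,\tau]$. Above $\tau$ it has cdf $L=\delta+(1-\delta)\zeta$, where $\zeta=(F-F(\tau))/(1-F(\tau))$. As in Section 4.2, it is optimal for a picked entrant to bid $b(v)=\int_0^vt\,dL(t)^{n-1}$, and her payoff is nonnegative.

An unpicked entrant of type at most $\tau$ knows that the picked entrant has a higher valuation, so she bids zero. An unpicked entrant above $\tau$ believes that the picked valuation $t$ has cdf $\zeta$. Bids of at most $b(\tau)$ are useless to her.

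Put $y(t)=L(t)^{n-1}-\delta^{n-1}$. This is a polynomial in $\zeta(t)$ of degree $n-1$ with nonnegative coefficients. Hence $y(t)\ge y(1)\zeta(t)^{n-1}$ and $\mathbb E\,y(t)\ge y(1)/n$. A bid $b(s)$ with $s>\tau$ costs at least $\tau y(s)$ and gains at most

$$\mathbb E[y(s)-y(t)]^+\le\frac{y(s)}{y(1)}\,\mathbb E[y(1)-y(t)]\le\left(1-\frac1n\right)y(s).$$

So she also bids zero.

An entrant above $\tau$ is picked with probability at most $1/[m(1-F(\tau))]$. If she is not picked, she wins for free with probability $\mathbb E\,L(t)^{n-1}\ge1/n$. Since $\tau/n>\omega$, she strictly prefers to enter for large $m$, whatever the entry rule below $\tau$. The fixed-point argument of A.1, applied to entry below $\tau$, completes the equilibrium. In it,

$$B=\int_0^1\Phi(L^{n-1})\,dv\ge\tau\,\Phi(\delta^{n-1})\to\tau.$$

Finally, under any disclosure policy an entrant can deviate to a zero bid. As valuations are at most 1, her expected bid is at most the expected fall in her group's winning probability that this deviation would cause. At any profile of bids, this fall is positive for at most one member of each group, and it cannot exceed that group's winning probability. Summing over players shows that expected total bids are at most 1, and hence $B\le1$. ∎
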